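# Minimax-Regret Treatment Rules for Large Linear Models, with Application to Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner must assign one of $T$ treatments to each member of a heterogeneous population. Mean outcomes are linear in $d$ regressors, and the data come from a balanced experiment with normal errors of known variance. Let $\bar s$ be the average standard error of a fitted outcome. Let the *saturation index* $\kappa$ be $d$ times the fourth moment of the correlation between two persons' fitted outcomes, persons being weighted by their standard errors. The main finding is that, as $\kappa\to0$ with $T$ fixed, minimax regret is asymptotic to $\gamma^{-5/2}e_T\bar s$, whatever the regressors may be. Here $\gamma$ is the golden ratio and $e_T$ is the expected maximum of $T$ independent standard normal variables. Under a regularity condition on the design, $\kappa\to0$ is also necessary.

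When standard errors are constant and $\kappa\to0$, the least squares plug-in rule therefore needs about twice the sample of a minimax rule if there are two treatments. This factor tends to $\gamma^5\approx11.09$ as $T$ grows. I give an explicit asymptotically minimax rule for a two-treatment main-effects model. The minimax values carry over to arbitrary bounded outcomes when the sample grows with the model held fixed. The analysis rests on a normal approximation to posterior distributions that holds uniformly over bounded priors.

## 1. Introduction

Manski (1999, 2004) proposed that a way of using experimental data be judged by the expected welfare of the treatment choices it produces. He studied the conditional success (CS) rule, which compares sample means within each covariate cell, and the unconditional success (US) rule, which ignores covariates. Section 3.5 of the 1999 paper asks which estimate of mean response a planner should use when a parametric or semiparametric model is available. It also asks whether shrinkage can raise welfare. This paper addresses both questions for linear models under the minimax-regret criterion. These models include the additive, interaction and series specifications that lie between the US and CS rules.

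Existing exact results favor plugging in the usual estimate. Schlag (2006) and Stoye (2009) showed that versions of the empirical success rule are minimax regret. Stoye (2009, 2012) found that the problem separates by cells when nothing links their responses. Hirano and Porter (2009) proved local asymptotic minimaxity of plug-in rules when regret is evaluated at a given covariate value. For regret aggregated over a population, Kitagawa and Tetenov (2018) and Athey and Wager (2021) determined optimal rates over policy classes, up to constant factors. Shrinkage has been shown to help when effect heterogeneity has a known bound (Ishihara and Kurisu, 2022) and when the benchmark is the best rule in a specified class (Chen et al., 2025). To my knowledge, the minimax constant for population regret in large linear models with unrestricted coefficients has not been found.

I show that minimax regret, measured in average standard errors, always lies between two constants. With two treatments they are $0.169$ and $0.240$. The larger is attained in the saturated model, which has one parameter per cell and treatment. The smaller is the limit in every sequence of models whose saturation index tends to zero. With $p$ independent and equally likely binary covariates, for example, this covers interaction models of any positive order whose number of regressors is a vanishing fraction of $2^p$. The maximum regret of the plug-in rule remains $0.240$ in all of these interaction models. Thus least squares, though minimax for estimation under square loss, wastes half the sample when used for treatment choice.

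The lower bound comes from a normal prior. This device is familiar from Pinsker (1980), and Maiti, Xu, and Jamieson (2026) use it to bound regret below by a multiple of a Gaussian width. The difficulty is to prove that no other prior is less favorable. In estimation, a linear estimator settles the matter because its risk depends only on second moments. Regret depends on the whole distribution of treatment effects, and normal priors are not least favorable in general.

The difficulty is resolved by Lemma 3. If the saturation index is small, then under any bounded prior a small fraction of the data makes the posterior distribution of most persons' mean outcomes nearly normal. Sudakov (1978), Diaconis and Freedman (1984), and Reeves (2017) proved normality of projections in uniformly or normally distributed directions. Here the directions are dictated by the regressors and satisfy only a fourth-moment condition. The first step of the proof is a covariance bound from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).

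Section 2 describes the problem and proves three lemmas. Section 3 presents the findings, and Section 4 discusses their use and their limits. The Propositions are proved in an Appendix.

## 2. The Planner's Problem

### 2.1. The Response Model and the Sampling Process

There are treatments $t=1,\dots,T$, with $T\ge2$. Covariates $x$ have a known distribution $P$, and the planner wants to maximize the population mean outcome. Mean response is

$$E[y(t)\mid x]=f(x)'\theta_t. \tag{1}$$

The $d$ components of $f$ are integrable and linearly independent under $P$, and their span contains the constants. The $d\times T$ matrix $\theta=(\theta_1,\dots,\theta_T)$ is unrestricted.

Until Section 3.3, every treatment arm has the same full-rank design, and outcomes have independent normal errors with a known common variance. The least squares estimates are then sufficient. After a linear change of regressors, they may be written

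$$Z=\theta+\xi, \tag{2}$$

where $\xi$ has independent standard normal entries. In these coordinates $s(x)=|f(x)|$ is the standard error of a fitted outcome. Put $\bar s=E\,s(x)$ and $u(x)=f(x)/s(x)$. Let $\mu$ be the distribution of the unit vector $u(x)$ when $x$ is drawn from $s(x)\,dP(x)/\bar s$.

Throughout, $|\cdot|$ is the Euclidean norm, with matrices regarded as vectors. The letter $g$ denotes a standard normal vector in $\mathbb R^T$, and $G$ a standard normal $d\times T$ matrix. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.2. Statistical Treatment Rules and Their Regret

A statistical treatment rule $\delta$ selects a treatment, possibly at random, as a function of $x$ and $Z$. Averaging over covariate values with the same $u$ leaves expected welfare unchanged, so I write $\delta(u,Z)$. For $h\in\mathbb R^T$, let $\ell(h,t)=\max_jh_j-h_t$. The regret of $\delta$, which is optimal welfare minus expected welfare, is

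$$R(\theta,\delta)=\bar s\,E_\mu E_\theta\,\ell\big(\theta'u,\delta(u,Z)\big). \tag{3}$$

Minimax regret is $R^*=\inf_\delta\sup_\theta R(\theta,\delta)$.

The *plug-in (PI) rule* selects the largest component of $Z'u$. Let $R^{PI}$ be its maximum regret. I call the model *saturated* if $f(x)$ almost surely takes one of $d$ mutually orthogonal values. This is the situation when the regressors indicate $d$ cells, and then the PI rule is the CS rule.

### 2.3. The Problem Without Covariates

Suppose that one observes $h+g$ and suffers loss $\ell(h,t)$. Let $\psi(h)$ be the expected loss from selecting the largest component of $h+g$. With $\gamma=(1+\sqrt5)/2$, define

$$e_T=E\max_tg_t,\qquad a_T=\gamma^{-5/2}e_T,\qquad b_T=\sup_h\psi(h). \tag{4}$$

The loss from this selection is at most $\max_tg_t-g_{t^*}$, where $t^*$ is an optimal treatment. Hence $b_T\le e_T$. For two treatments,

$$a_2=\gamma^{-5/2}/\sqrt\pi\approx0.1694,\qquad b_2=\sqrt2\,\max_{r\ge0}r\Phi(-r)\approx0.2404.$$

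Let $B(\nu)$ be the Bayes regret in this problem when $h$ has prior distribution $\nu$.

**Lemma 1:** If $\nu$ is normal, with any mean and any covariance matrix, then $B(\nu)\le a_T$. Equality holds for $\nu=N(0,\tau^2I)$, where $\tau^2=1/\gamma$. ■

*Proof:* Let $\nu=N(m,\Gamma)$. The posterior mean is distributed as $m+\Gamma(\Gamma+I)^{-1/2}g$. By subadditivity of the maximum,

$$B(\nu)=E\max\big(m+\Gamma^{1/2}g\big)-E\max\big(m+\Gamma(\Gamma+I)^{-1/2}g\big)\le E\max\big(q(\Gamma^{1/2})g\big),$$

where $q(r)=r-r^2/\sqrt{1+r^2}$. On $[0,\infty)$ the function $q$ is nonnegative and vanishes at zero and infinity. Its only stationary point solves $r^4+r^2=1$. Its maximum is therefore $q(\tau)=\gamma^{-5/2}$.

It follows that $\gamma^{-5/2}g$ is distributed as $q(\Gamma^{1/2})g$ plus an independent centered normal vector. Jensen's inequality gives $B(\nu)\le a_T$. Each step is an equality when $m=0$ and $\Gamma=\tau^2I$. Q.E.D.

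The *$L$-truncation* of a rule switches to the empirically best treatment whenever the selected treatment trails it by more than $L$. In problem (2), the comparison uses the components of $Z'u$. Writing $g$ for the error in these components, we have directly

$$\text{increase in loss}\le(2|g|-L)_+,\qquad \text{loss after truncation}\le L+2|g|. \tag{5}$$

Let $\Delta(\nu)$ be the infimum of $E|h-\tilde h|$ over all couplings of $h\sim\nu$ with a normal vector $\tilde h$, possibly degenerate. This is the Wasserstein distance from $\nu$ to the normal family.

**Lemma 2:** For each $\eta>0$ there is a constant $C=C(\eta,T)$ such that $B(\nu)\le a_T+\eta+C\Delta(\nu)$ for every $\nu$ with a finite mean. Moreover, $\psi$ is Lipschitz. ■

*Proof:* The loss is 2-Lipschitz in $h$. Differentiating the normal density and using (5) shows that the expected loss of any $L$-truncated rule is Lipschitz in $h$, with constant $2+E[(L+2|g|)|g|]$. The case $L=0$ covers $\psi$.

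Now choose $L$ with $E(2|g|-L)_+\le\eta$, and truncate the Bayes rule for a normal prior. By Lemma 1 and (5), its average loss under that prior is at most $a_T+\eta$. Apply the Lipschitz bound to a coupling of that prior with $\nu$, and take the infimum. Q.E.D.

### 2.4. The Saturation Index and Normality of Posterior Distributions

Let $u$ and $\tilde u$ be independent draws from $\mu$. Then $\rho=u'\tilde u$ is the correlation between the two persons' fitted outcomes under a given treatment. The *saturation index* is

$$\kappa=d\,E\rho^4. \tag{6}$$

It equals one in a saturated model with equal cell shares and sample sizes. It can be computed before any outcome is observed.

**Lemma 3:** There is a function $\omega_T$, with $\omega_T(\kappa)\to0$ as $\kappa\to0$, that has the following property. Let $\mu$ be any distribution on the unit sphere of any $\mathbb R^d$, with index $\kappa$. Let $\Theta$ be any bounded random $d\times T$ matrix, and let $\alpha>0$. Draw $u\sim\mu$ and $\lambda$ uniform on $[\alpha,2\alpha]$, with $u,\lambda,\Theta,G$ independent. Put $Y=\sqrt\lambda\,\Theta+G$. Then the conditional distribution $\nu$ of $\Theta'u$ given $(u,\lambda,Y)$ satisfies

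$$E\,\Delta(\nu)\le\omega_T(\kappa)/\sqrt\alpha.\qquad\blacksquare \tag{7}$$

The bound does not depend on the dimension, on the prior, or on how large $\Theta$ may be.

*Proof:* Rescaling $\Theta$, take $\alpha=1$. It suffices to show that $E\Delta(\nu)\to0$ along any sequence of $(d,\mu,\Theta)$ with $\kappa\to0$. One may then define $\omega_T(\kappa)$ as the supremum over all instances with index at most $\kappa$.

Put $H=\sqrt\lambda\,\Theta$ and $M(y)=E[H\mid\lambda,Y=y]$. Holding $(\lambda,\Theta)$ fixed, regard the posterior mean of $H'u$ as a function of the noise:

$$F_u(G)=M(H+G)'u\in\mathbb R^T.$$

This function is smooth and bounded, has bounded derivatives, and is linear in $u$. Write $F_{u,t}$ for its components. I show that it is nearly affine along the directions $uz'$, $z\in\mathbb R^T$.

*Step 1: A gradient bound.* Let $V_\lambda$ equal $\lambda\Theta$ plus an independent standard Brownian motion at time $\lambda$. The value $V_\lambda$ is sufficient for the path up to $\lambda$, and $V_\lambda/\sqrt\lambda$ is a copy of $Y$. The posterior mean $m_\lambda$ and covariance $\Gamma_\lambda$ of $\Theta$ obey the filtering equation $dm_\lambda=\Gamma_\lambda\,dW_\lambda$, where $W$ is a standard Brownian motion (Liptser and Shiryaev, 2001, Chapter 8; El Alaoui and Montanari, 2022). For a unit vector $v\in\mathbb R^{dT}$, therefore,

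$$\int_1^2E|\Gamma_\lambda v|^2d\lambda=E\langle v,m_2-m_1\rangle^2\le E\langle v,\Theta-m_1\rangle^2\le E\langle v,\Theta-V_1\rangle^2=1.$$

The Jacobian of $M$ is the posterior covariance of $H$, namely $\lambda\Gamma_\lambda$. Hence $E|\nabla F_{u,t}(G)|^2\le4$ for each $t$.

*Step 2: Smoothing.* Let $\eta=\kappa^{1/4}$. Expand $F_u$ in Hermite polynomials of $G$, and define $\tilde F_u$ by multiplying the component of degree $k$ by $e^{-\eta k}$. This is Ornstein–Uhlenbeck smoothing, and it preserves linearity in $u$.

For a component of degree $k$, the mean squared norms of the gradient and Hessian are $k$ and $k(k-1)$ times its mean square. Since $(1-e^{-\eta k})^2\le\eta k$ and $(k-1)e^{-2\eta k}\le1/\eta$, Step 1 gives

$$E|F_{u,t}-\tilde F_{u,t}|^2\le4\eta,\qquad E|\nabla\tilde F_{u,t}|^2\le4,\qquad E|\nabla^2\tilde F_{u,t}|^2\le4/\eta. \tag{8}$$

*Step 3: Small curvature in a person's own directions.* Fix a unit vector $z\in\mathbb R^T$, and let $v=v(u)$ be $uz'$ regarded as a unit vector in $\mathbb R^{dT}$. I claim that every $dT\times dT$ matrix $A(u)$ that is linear in $u$ satisfies

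$$E_\mu|v'A(u)v|\le\kappa^{1/4}\big(E_\mu|A(u)|^2\big)^{1/2}. \tag{9}$$

Let $(p_j)$ be an orthonormal basis in $L^2(\mu)$ for the linear functions of $u$. Write $A(u)=\sum_jp_j(u)A_j$, so that $\sum_j|A_j|^2=E_\mu|A(u)|^2$. Let $\chi(u)$ be the sign of $v'A(u)v$. The left side of (9) equals $\sum_j\langle A_j,E_\mu[\chi p_jvv']\rangle$.

The kernel $k(u,\tilde u)=\sum_jp_j(u)p_j(\tilde u)$ has $Ek^2\le d$. Also $v(u)'v(\tilde u)=\rho$. Thus

$$\sum_j\big|E_\mu[\chi p_jvv']\big|^2=E\big[\chi(u)\chi(\tilde u)k(u,\tilde u)\rho^2\big]\le(d\,E\rho^4)^{1/2}=\kappa^{1/2}.$$

The Cauchy–Schwarz inequality now proves (9). Apply it to $A(u)=\nabla^2\tilde F_{u,t}(G)$, conditional on $(\lambda,\Theta,G)$. With (8), this yields

$$E|\partial_v^2\tilde F_{u,t}(G)|\le2\kappa^{1/8}. \tag{10}$$

*Step 4: Near affinity.* Fix a real number $r$. The likelihood ratio of $G+rv$ to $G$ has second moment $e^{r^2}$. By (8) and Cauchy–Schwarz,

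$$E|(F_{u,t}-\tilde F_{u,t})(G+rv)|\le2e^{r^2/2}\sqrt\eta\to0.$$

Next write $G=G^\perp+g_0v$, where $g_0$ is standard normal and independent of $G^\perp$. For every $b>0$, (10) implies

$$E\int_{-b}^b|\partial_v^2\tilde F_{u,t}(G^\perp+yv)|\,dy\le2\kappa^{1/8}/\phi(b)\to0.$$

The range of integration contains the segment from $G$ to $G+rv$ unless $|g_0|>b-|r|$. That event has arbitrarily small probability when $b$ is large.

Define the $T\times T$ matrix $J$ by $Jz=\partial_{uz'}\tilde F_u(G)$. By (8), $E|J|^2\le4T$. Taylor's formula and the last two displays show that, for every fixed $z\in\mathbb R^T$,

$$F_u(G+uz')-F_u(G)-Jz\to0\quad\text{in probability.} \tag{11}$$

*Step 5: Normality.* Replacing $Y$ by $Y+uz'$ multiplies the posterior density by a factor proportional to $\exp(z'H'u)$. Hence $F_u(G+uz')-F_u(G)=\nabla\Lambda(z)$, where $\Lambda$ is the cumulant generating function of the centered posterior distribution of $H'u$.

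I use the following deterministic fact. Given $\varepsilon,b>0$, there are $\varepsilon'>0$ and a finite set $\mathcal Z\subset\mathbb R^T$ with this property: a centered, compactly supported distribution has $\Delta\le\varepsilon$ whenever $|\nabla\Lambda(z)-Jz|\le\varepsilon'$ on $\mathcal Z$ for some $J$ with $|J|\le b$.

If the fact were false, there would be distributions with $\Delta>\varepsilon$ for which $\nabla\Lambda_n(z)\to J_\infty z$ at all rational $z$, for some matrix $J_\infty$. The functions $r\mapsto z'\nabla\Lambda_n(rz)$ are monotone, so integration over $[0,1]$ gives $\Lambda_n(z)\to z'J_\infty z/2$ at rational $z$. By convexity this holds at all $z$. Convergence of moment generating functions gives weak convergence to a normal distribution, with bounded second moments. Hence $\Delta\to0$, a contradiction.

This fact, (11), and the tightness of $J$ show that the posterior of $H'u$ has $\Delta\to0$ in probability. Since $\lambda\ge1$, so does $\nu$. Finally, comparison with a point mass gives $E\Delta(\nu)^2\le E\operatorname{tr}\operatorname{Cov}(\nu)\le T$. The convergence therefore holds in mean. Q.E.D.

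## 3. Minimax Regret Using Data From Randomized Experiments

### 3.1. Bounds on Minimax Regret

The main finding follows.

**Proposition 1:** Fix $T\ge2$, and consider any model satisfying (1) and (2).

(a) We have $a_T\bar s\le R^*\le R^{PI}\le b_T\bar s$. If $s(x)$ is constant, then $R^{PI}=b_T\bar s$. If the model is saturated, then $R^*=b_T\bar s$.

(b) There is a function $\varepsilon_T$, depending only on $T$ and tending to zero as $\kappa\to0$, such that

$$R^*\le[a_T+\varepsilon_T(\kappa)]\,\bar s. \tag{12}$$

(c) Suppose that the largest eigenvalue of $E_\mu uu'$ is at most $K/d$. There are positive constants $c=c(T,K)$ and $m=m(T)$ such that

$$R^*\ge[a_T+c\,\kappa^m]\,\bar s. \tag{13}$$

(d) If $T=2$ and the model is not saturated, then $R^*<b_2\bar s$. ■

Call the design *regular* if $s(x)$ is constant and the regressors have the same second moments in the sample as in the population. Then $E_\mu uu'=I/d$, so part (c) applies with $K=1$. With $n$ subjects per arm and error variance $\sigma^2$, a regular design has $\bar s=\sigma\sqrt{d/n}$.

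**Corollary:** In every model, $R^{PI}/R^*\le b_T/a_T$. Along a sequence of regular designs with $T$ fixed, the following statements are equivalent:

$$\kappa\to0;\qquad R^*\sim\gamma^{-5/2}e_T\,\sigma\sqrt{d/n};\qquad R^{PI}/R^*\to b_T/a_T. \tag{14}$$

With two treatments and constant standard errors, the PI rule is minimax regret if and only if the model is saturated. ■

Replicating a design $k$ times leaves $\mu$ unchanged and divides $R^*$ and $R^{PI}$ by $\sqrt k$. Under (14), the PI rule thus needs $(b_T/a_T)^2$ times the sample of a minimax rule, in the limit, to offer the same guarantee. For $T=2$ this factor is about $2.013$.

As $T\to\infty$, the factor tends to $\gamma^5\approx11.09$. To see this, take $h=((1-\eta)e_T,0,\dots,0)$ with $0<\eta<1$. The maximum of $T-1$ standard normal variables is $e_T+O_p(1)$, and $e_T\to\infty$. The best treatment is therefore missed with probability tending to one. Since $\eta$ is arbitrary and $b_T\le e_T$, we obtain $b_T/e_T\to1$.

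**Illustration:** Let $x$ be uniform on $\{-1,1\}^p$. Let the regressors be the products $\prod_{i\in A}x_i$ over sets $A$ of size at most $k$, and let them be orthogonal in the sample. This design is regular. Expanding the fourth power in (6) gives

$$\kappa=\Pr\big(\#(A_1\triangle A_2\triangle A_3)\le k\big), \tag{15}$$

where the $A_j$ are independent uniform draws from these sets and $\triangle$ denotes symmetric difference. The Appendix shows that, for $k\ge1$, $\kappa\to0$ if and only if $d/2^p\to0$. This permits interactions of order as high as $0.49p$.

*Maximum Regret With Two Treatments, in Units of $\bar s$*

| Model | $\kappa$ | PI rule | Minimax rule |
|---|---|---|---|
| $k=0$ (the PI rule is the US rule) | 1 | .240 | .240 |
| $k=1$, $p\to\infty$ | $(3d-2)/d^2$ | .240 | → .169 |
| any $k\ge1$ with $d/2^p\to0$ | → 0 | .240 | → .169 |
| $k=p$ (the PI rule is the CS rule) | 1 | .240 | .240 |

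Series models behave similarly. Let $x$ be uniform on $[0,1]^p$, and use all trigonometric polynomials of degree at most $k\ge1$ in each covariate, with a regular design. Put $d_1=2k+1$. The equation $j_1+j_2=j_3+j_4$ has $(2d_1^3+d_1)/3$ solutions in $\{-k,\dots,k\}$. Hence $\kappa=[(2d_1^2+1)/(3d_1^2)]^p\le(19/27)^p$. So (14) holds as $p\to\infty$, however many terms are used per covariate. ■

### 3.2. An Explicit Rule for the Main-Effects Model

Take $T=2$ and $k=1$ in the binary illustration, so that $u=(1,x_1,\dots,x_p)'/\sqrt d$. Let $z=(Z_1-Z_2)/\sqrt2$ be the standardized coefficients of the estimated treatment effect, with $z_0$ the intercept. Define

$$S=\{0\}\cup\{j:|z_j|>d^{1/4}\},\qquad w=\Big(1-\frac{d}{\sum_{j\notin S}z_j^2}\Big)_+, \tag{16}$$

with $w=0$ if the sum vanishes. Set $\hat\beta_j=z_j$ for $j\in S$ and $\hat\beta_j=wz_j$ otherwise. This is James–Stein shrinkage that spares the intercept and the large coefficients. The idea of protecting large coordinates goes back to Efron and Morris (1972) and Stein (1981).

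**Proposition 2:** In this model, the rule that assigns treatment 1 if and only if $u'\hat\beta\ge0$ has maximum regret $[a_2+o(1)]\bar s$ as $p\to\infty$. It is therefore asymptotically minimax regret. ■

### 3.3. Bounded Outcomes and Semiparametric Models

I now drop normality and suppose only that outcomes lie in $[0,1]$. Let $f$ be bounded, with $Eff'=I$ and the constants in its span. The state space consists of all response distributions for which every treatment effect $E[y(t)-y(t')\mid x]$ lies in the span of $f$. The baseline mean outcome is unrestricted.

The experiment draws $N$ persons independently from the population and assigns each a uniformly random treatment. Let $R_N^*$ be minimax regret, and let $R_N^{PI}$ be the maximum regret of the rule that plugs in least squares estimates computed arm by arm. Let $R^*$ and $R^{PI}$ refer to problem (2) with the same $f$ and $P$.

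**Proposition 3:** Holding $f$, $P$ and $T$ fixed,

$$\lim_{N\to\infty}\sqrt{4N/T}\,R_N^*=R^*,\qquad\liminf_{N\to\infty}\sqrt{4N/T}\,R_N^{PI}\ge R^{PI}.\qquad\blacksquare \tag{17}$$

The maxima here are taken over the entire state space. Thus the minimax values in Proposition 1 apply to the large-sample limit of the bounded-outcome problem, and the inefficiency of the PI rule is at least as great there.

## 4. Using the Findings to Choose a Treatment Rule

The findings reconcile the optimality of plug-in rules at each covariate value with their poor performance for a population. With constant standard errors, the PI rule does worst when everyone has the same moderate treatment effect. A planner can detect that state by pooling. In a saturated model, nature defeats pooling by choosing the best treatment independently in each cell. A model far from saturation offers no such possibility. Whatever remains unknown about a typical person's response is approximately normal, and normal uncertainty costs at most $a_T$.

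Three limitations remain. First, the proof gives no explicit rate for $\varepsilon_T(\kappa)$, so it does not say how much of the limiting gain is available in a particular experiment. Second, outside the setting of Proposition 2, I establish that a minimax rule exists but give no formula for it. Third, Proposition 3 lets the sample grow before the model does, whereas Proposition 1 permits any full-rank design. Explicit rules for general models and a joint limit for bounded outcomes are natural next questions.

## Appendix: Proofs

### Proposition 1(a)

The regret of the PI rule is $\bar s\,E_\mu\psi(\theta'u)\le b_T\bar s$. Let $\pi_0$ give $\theta$ independent $N(0,\tau^2)$ entries, with $\tau^2=1/\gamma$. The posterior mean of $\theta'u$ is a positive multiple of $Z'u$, so the PI rule is Bayes. By Lemma 1 its average regret is $\bar s\,E\psi(\tau g)=a_T\bar s$. This proves the inequalities.

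Choose $\theta^0$ with $f(x)'\theta^0=1$. If $s$ is constant, then $\theta=\bar s\,\theta^0h'$ gives $\theta'u=h$ for all $u$. Hence $R^{PI}=b_T\bar s$.

In a saturated model, $u$ takes $d$ orthonormal values. Let the corresponding vectors $\theta'u$ be independent uniform permutations of a fixed $h$. Pair each permutation with the one that exchanges components $t$ and $t'$. This shows that the posterior means of these components are ordered as their estimates are. The PI rule is therefore Bayes, and $R^*\ge\psi(h)\bar s$ for every $h$.

### Proposition 1(b)

Identify a rule with its vector of assignment probabilities. The rules form a convex weak* compact subset of $L^\infty(\mu\otimes\text{Lebesgue})^T$, on which each $R(\theta,\cdot)$ is affine and continuous. Apply the minimax theorem (Sion, 1958) to each finite set of states, and then use the finite intersection property. It follows that $R^*$ is attained and equals the supremum of Bayes regret over finitely supported priors.

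Let $\Theta$ have such a prior, and fix $\alpha\in(0,1/2)$. The planner draws $\lambda$ uniform on $[\alpha,2\alpha]$ and an independent $G$, and forms

$$Y=\sqrt\lambda\,Z+\sqrt{1-\lambda}\,G,\qquad \tilde Y=\sqrt{1-\lambda}\,Z-\sqrt\lambda\,G.$$

Given $(\lambda,\Theta)$, these are independent normal matrices with identity covariance and means $\sqrt\lambda\,\Theta$ and $\sqrt{1-\lambda}\,\Theta$.

For persons with direction $u$, use only $\lambda$, $Y$ and $\tilde Y'u$. Conditional on $(u,\lambda,Y)$, this is the problem of Section 2.3 with $h=\sqrt{1-\lambda}\,\Theta'u$ and with loss multiplied by $(1-\lambda)^{-1/2}$. Lemmas 2 and 3 bound the Bayes regret uniformly over priors, and so

$$R^*/\bar s\le(1-2\alpha)^{-1/2}\big[a_T+\eta+C(\eta,T)\,\omega_T(\kappa)/\sqrt\alpha\big]. \tag{A1}$$

The infimum of the right side over $\alpha$ and $\eta$ tends to $a_T$ as $\kappa\to0$.

### Proposition 1(c)

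Here $c$ and $C$ denote positive constants that depend only on $(T,K)$. The hypothesis gives, for every $d\times T$ matrix $A$,

$$E_\mu|A'u|^2\le K|A|^2/d. \tag{A2}$$

It also gives $\kappa\le dE\rho^2=d\operatorname{tr}[(E_\mu uu')^2]\le K$.

Put $\Psi(\theta)=d\,E_\mu\psi(\theta'u)$. By Lemma 2 and (A2), this bounded function is $C\sqrt d$-Lipschitz. Consider the prior $\pi_\epsilon\propto e^{\epsilon\Psi}\pi_0$, with $\epsilon>0$ small. I show that the tilt raises the regret of the PI rule by more than the planner can recover by changing rules.

*Regret of the PI rule.* The function $\epsilon\mapsto\log E_{\pi_0}e^{\epsilon\Psi}$ is convex and vanishes at zero. Hence

$$E_{\pi_\epsilon}\Psi\ge\epsilon^{-1}\log E_{\pi_0}e^{\epsilon\Psi}. \tag{A3}$$

Under $\pi_0$, write $\theta=G_1+G_2$, where the summands are independent with $N(0,\tau^2/2)$ entries. Let $\bar\Psi(\cdot)=E\Psi(\cdot+G_2)$. A normal smoothing of the bounded function $\psi$ has bounded Hessian. By (A2), the Hessian of $\bar\Psi$ therefore has operator norm at most $C$.

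Shifting $G_2$ by $A$ and applying Jensen's inequality gives

$$\log E\big[e^{\epsilon\Psi(G_1+G_2)}\mid G_1\big]\ge\epsilon\bar\Psi(G_1+A)-|A|^2/\tau^2.$$

Take $A=(\epsilon\tau^2/2)\nabla\bar\Psi(G_1)$, expand $\bar\Psi$, and apply Jensen's inequality over $G_1$. The result is

$$\log E_{\pi_0}e^{\epsilon\Psi}\ge\epsilon da_T+\epsilon^2(\tau^2/4-C\epsilon)\,E|\nabla\bar\Psi(G_1)|^2. \tag{A4}$$

Let $w_k$ be the mean square of the degree-$k$ Hermite component of $\psi(\tau g)$. The Gaussian Poincaré inequality and Mehler's formula give

$$(\tau^2/2)\,E|\nabla\bar\Psi(G_1)|^2\ge\operatorname{Var}\bar\Psi(G_1)=d^2\sum_{k\ge1}2^{-k}w_kE\rho^k.$$

Every term is nonnegative, because $E\rho^k=|E_\mu u^{\otimes k}|^2$.

The even part of $\psi$ is bounded and continuous, vanishes at zero, and has positive mean. It is therefore not a polynomial, so $w_{2j+2}>0$ for some $j=j(T)\ge1$. Jensen's inequality under the weight $\rho^2/E\rho^2$ gives

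$$dE\rho^{2j+2}\ge\kappa^j/(dE\rho^2)^{j-1}\ge\kappa^j/K^{j-1}.$$

By (A3) and (A4), the $\pi_\epsilon$-average regret of the PI rule is at least $(a_T+c\epsilon\kappa^j)\bar s$ whenever $\epsilon\le c$.

*Gain from the Bayes rule.* The gradient of the posterior density integrates to zero. This yields

$$E[\theta\mid Z]=\frac{\tau^2}{1+\tau^2}\big(Z+\epsilon E[\nabla\Psi\mid Z]\big).$$

Put $D=\epsilon E[\nabla\Psi\mid Z]'u$. By (A2), $E|D|^2\le C\epsilon^2$.

Let $U$ be the gap between the two largest components of $Z'u$. Each difference of components has a density bounded by that of $N(0,2)$ at zero, so $\Pr(U\le2\eta)\le C\eta$ for all $\eta>0$. The posterior gain from departing from the PI choice is at most

$$(2|D|-U)_+\le2\eta\,1[U\le2\eta]+2|D|^2/\eta.$$

With $\eta=\epsilon^{2/3}$, its expectation is at most $C\epsilon^{4/3}$.

Thus $R^*/\bar s\ge a_T+c\epsilon\kappa^j-C\epsilon^{4/3}$. Take $\epsilon$ to be a small constant times $\kappa^{3j}$, which is permissible because $\kappa\le K$. This proves (13) with $m=4j$.

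### Proposition 1(d)

Suppose that $R^*=b_2\bar s$. Put $\beta=(\theta_1-\theta_2)/\sqrt2$ and $z=(Z_1-Z_2)/\sqrt2\sim N(\beta,I)$. The loss depends only on $\beta$ and the PI rule only on $z$. Minimax regret among rules based on $z$ is therefore also $b_2\bar s$. As in part (b), there are finitely supported priors $\pi_n$ on $\beta$ whose Bayes regrets in this problem tend to $b_2\bar s$.

The strictly log-concave function $r\Phi(-r)$ has a unique maximizer $r^*>0$ and vanishes at infinity. The $\pi_n$-average regret of the PI rule tends to $b_2\bar s$, so $|u'\beta|\to r^*$ in probability under $\mu\otimes\pi_n$.

Since $E_\mu uu'$ is positive definite, there is $c>0$ with $\mu(|u'e|>c)>c$ for every unit vector $e$. Hence $(\pi_n)$ is tight. Any weak limit $\pi$ satisfies

$$|u'\beta|=r^*\quad\text{for all }u\in\operatorname{supp}\mu,\ \beta\in\operatorname{supp}\pi. \tag{A5}$$

The support of $\mu$ spans $\mathbb R^d$, so $\pi$ has finite support.

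The PI rule is Bayes for $\pi$. Otherwise, by (5), some truncated rule would have $\pi$-average regret below $b_2\bar s$. Its regret is bounded and continuous in $\beta$, which would contradict the choice of $\pi_n$. Consequently

$$(u'z)\sum_\beta\pi(\beta)\,(u'\beta)\,e^{\beta'z-|\beta|^2/2}\ge0$$

almost everywhere. By continuity this holds for every $u\in\operatorname{supp}\mu$ and every $z$. The sum therefore vanishes on the hyperplane $u'z=0$.

Distinct exponential functions on that hyperplane are linearly independent. So each support point $\beta$ shares its projection on the hyperplane with another support point. By (A5), that point is $\beta-2(u'\beta)u$.

Apply (A5) to both points and to any $\tilde u\in\operatorname{supp}\mu$. This gives $u'\tilde u\in\{0,1,-1\}$. Hence $f(x)$ almost surely lies on one of $d$ orthogonal axes. The identity $f(x)'\theta^0=1$ permits only one point on each axis, so the model is saturated. Q.E.D.

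### The Illustration

The event $x=\tilde x$ gives $\kappa\ge d/2^p$. Conversely, let $d/2^p\to0$, so that $p\to\infty$.

Suppose first that $1\le k\le p/10$. Bonami's (1970) inequality states that $EQ^4\le9^k(EQ^2)^2$ for a polynomial $Q$ of degree at most $k$ in independent random signs. Since $E\rho^2=1/d$ and $d\ge(p/k)^k$, it gives $\kappa\le9^k/d\le(9k/p)^k$. This tends to zero uniformly over the stated range of $k$.

Now suppose that $k>p/10$, and put $r=p-2k<0.8p$. The central limit theorem and $d/2^p\to0$ imply $r/\sqrt p\to\infty$. Encode $A_j$ by the signs $\sigma_{ji}=1-2\cdot1[i\in A_j]$.

Successive probabilities of $k-\#A_j$ have ratio at most $k/(p-k)$. Comparison with a geometric distribution gives $E(k-\#A_j)\le k/r$. Hence $0<E\sigma_{ji}\le r/p+1/r=(1+o(1))r/p$.

Distinct signs of one set are nonpositively correlated, because including one element lowers the cap on the number of others. Therefore $\Sigma=\sum_i\sigma_{1i}\sigma_{2i}\sigma_{3i}$ has variance at most $p$. Its mean is $p(E\sigma_{11})^3\le(0.64+o(1))r$. By (15) and Chebyshev's inequality, $\kappa=\Pr(\Sigma\ge r)=O(p/r^2)\to0$. Q.E.D.

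### Proposition 2

Write $z=\beta+\xi$, and take any sequence of vectors $\beta$ as $d\to\infty$. Let $\mathcal R$ be regret conditional on $z$, divided by $\bar s$. By Proposition 1(a), it suffices to show that $\limsup E\mathcal R\le a_2$.

A wrong choice at $u$ costs $\sqrt2|u'\beta|$ and requires $|u'\beta|\le|u'(\hat\beta-\beta)|$. Definition (16) gives $|\hat\beta-z|^2\le d$. Hence

$$E_\mu[u'(\hat\beta-\beta)]^2\le(1+|\xi|/\sqrt d)^2. \tag{A6}$$

So $\mathcal R$ is uniformly integrable, and it is enough to prove $\mathcal R\le a_2+o_p(1)$. Put $V=\sum_{j\ge1}\min(\beta_j^2/d,1)$. Passing to a subsequence, either $V\to\infty$ or $V$ is bounded.

*Case $V\to\infty$.* For sums of independent random signs, the Kolmogorov–Rogozin inequality (Rogozin, 1961) gives $\mu(|u'\beta|\le L)\le CL/\sqrt V$ for $L\ge1$, with $C$ an absolute constant. By (A6),

$$\mathcal R/\sqrt2\le CL^2/\sqrt V+(1+|\xi|/\sqrt d)^2/L.$$

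Thus $\mathcal R\to0$ in probability.

*Case $V$ bounded.* The nonrandom set $S_0=\{0\}\cup\{j:|\beta_j|>d^{1/4}/2\}$ has $O(\sqrt d)$ elements. With probability tending to one, $\max_j|\xi_j|\le d^{1/4}/2$. On that event $S\subset S_0$, and $|\beta_j|\le\frac32d^{1/4}$ for $j\notin S$. For large $d$ it follows that $\hat v=d^{-1}\sum_{j\notin S}\beta_j^2\le V$. Moreover, in probability,

$$d^{-1}\sum_{j\in S_0}\xi_j^2\to0,\qquad d^{-1}\sum_{j\notin S}\xi_j^2\to1,\qquad d^{-1}\sum_{j\notin S}\beta_j\xi_j\to0.$$

For the last limit, use the variance bound $V/d$ outside $S_0$ and Cauchy–Schwarz on $S_0\setminus S$.

By the subsequence characterization of convergence in probability, we may fix realizations along which these statements hold. We may also suppose that $\hat v\to v$. Then $w\to v/(1+v)$.

Let $A$ and $\Xi_0$ be the contributions of $S$ to $u'\beta$ and $u'\xi$. Let $U$ and $\Xi$ be the contributions of the other coordinates. Then

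$$u'\beta=A+U,\qquad u'\hat\beta=A+\Xi_0+w(U+\Xi).$$

Under $\mu$, $A$ is independent of $(U,\Xi)$, and $\Xi_0\to0$ in mean square. By Lindeberg's theorem, $(U,\Xi)$ converges to a pair of independent centered normal variables with variances $v$ and $1$.

If $v=0$, then $u'(\hat\beta-\beta)\to0$ in mean square, so $\mathcal R\to0$.

If $v>0$, pass to a subsequence along which $A$ converges in distribution on $[-\infty,\infty]$. The loss is almost surely continuous at the limit, where it is zero if $A$ is infinite. It is uniformly integrable by (A6). For finite $A$, the limiting decision is the sign of $A+\frac v{1+v}(U+\Xi)$. This is the Bayes rule when the standardized contrast has prior $N(A,v)$. By Lemma 1 its regret is at most $a_2$. Q.E.D.

### Proposition 3

Put $\sigma_N=\sqrt{T/(4N)}$. Following Schlag (2006), replace each outcome $y_i$ by a sign $\chi_i$ that equals $+1$ with probability $y_i$. Let $U_i$ be the $d\times T$ matrix whose column for the assigned treatment is $\sqrt T\chi_if(x_i)$ and whose other columns vanish.

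Regarded as a vector, $U_i$ is bounded and has second-moment matrix $I$ in every state. Let $\zeta=EU_i$ and $\theta=\sqrt N\zeta$. Since treatment effects lie in the span of $f$,

$$E[y(t)-y(t')\mid x]=\sigma_Nf(x)'(\theta_t-\theta_{t'}).$$

The loss is thus $\sigma_N$ times the loss at $\theta$ in problem (2).

*Upper bound.* Let $\bar U$ be the sample mean of the $U_i$. With $\eta>0$, an independent standard normal scalar $g_0$, and an independent $G$, form

$$Z_N=\sqrt N\,\bar U+g_0\bar U+\eta G.$$

Take any sequence of states, and pass to a subsequence along which $\zeta$ converges. The centered first term has covariance $I-\zeta\zeta'$, and the second term supplies the missing $\zeta\zeta'$ in the limit. By the central limit theorem, $Z_N-\theta$ converges to $N(0,(1+\eta^2)I)$. Because of the convolution with $\eta G$, the densities converge pointwise, so the convergence holds in total variation.

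Apply the $L$-truncation of a minimax rule for problem (2) to $Z_N/\sqrt{1+\eta^2}$. By (5), its loss $\ell$ at any $u$ is at most $\sqrt{1+\eta^2}\,L+2|Z_N-\theta|$, which has a uniformly bounded second moment. Hence

$$\limsup R_N^*/\sigma_N\le\sqrt{1+\eta^2}\,\big[R^*+\bar s\,E(2|g|-L)_+\big].$$

Let $L\to\infty$ and $\eta\to0$.

*Lower bound.* Fix a finitely supported prior $\pi$ on $\theta$. For large $N$, binary outcomes with means $\frac12+\sigma_Nf(x)'\theta_t$ define feasible states. Their likelihood ratios to the state $\theta=0$ are

$$L_N(\theta)=\prod_i\big(1+\langle\theta,U_i\rangle/\sqrt N\big).$$

Under $\theta=0$ these converge jointly in distribution to $\exp(\langle\theta,G\rangle-|\theta|^2/2)$. Bayes regret divided by $\sigma_N$ equals

$$\bar s\,E_\mu E_0\min_t\sum_\theta\pi(\theta)\,\ell(\theta'u,t)\,L_N(\theta).$$

The integrand is nonnegative and continuous in the likelihood ratios. By Fatou's lemma, the lower limit is at least the Bayes regret in problem (2). Taking the supremum over $\pi$ gives $\liminf R_N^*/\sigma_N\ge R^*$.

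Finally, consider the same states for a fixed $\theta$. The least squares coefficients of $y-\frac12$, divided by $\sigma_N$, converge in distribution to $N(\theta,I)$. Ties have probability zero in the limit, so the scaled regret of the PI rule converges to its value in problem (2). Taking the supremum over $\theta$ completes the proof. Q.E.D.
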